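\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Nm}{\mathcal{N}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\tx}{\mathtt{x}}
\newcommand{\ty}{\mathtt{y}}
\newcommand{\tz}{\mathtt{z}}
\newcommand{\tw}{\mathtt{w}}
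\newcommand{\ta}{\mathtt{a}}
\newcommand{\tb}{\mathtt{b}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\col}{\operatorname{col}}

\title{Prefix-Tuning for Arbitrarily Long Output Sequences\\ with a Prefix of Fixed Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prefix-tuning adapts a frozen language model by adding trainable key--value pairs to its attention heads. Lam, Wang and Zhou recently proved that a prefix can force an output sequence that the model already produces on a suitable other input. For an output of $k$ tokens, their prefix has $k$ entries, each repeated an unspecified number of times. This raises a question: {\it Must the prefix grow with the output?} We prove that, in exact arithmetic, it need not. Consider a pre-norm Transformer with at least eight layers that satisfies explicit conditions on ranks and on token separation. These hold for almost all weights when positional encodings are absent or small. Then every consistent dataset of $N$ input-output pairs, whose outputs use $\sigma$ distinct tokens that the output layer can select, is realized by one prefix of length at most $\sigma+2N$. The lengths of the sequences do not enter, and neither a source input nor an alignment of inputs is needed. The bound is optimal up to a factor that depends only on the size of the network. We also show that under the original hypotheses of Lam, Wang and Zhou, the optimal worst-case length is exactly $k$.
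\end{abstract}

\section{Introduction}
Large language models are expensive to retrain, so they are often adapted with their weights frozen. Prefix-tuning \citep{LL} does this by placing extra keys and values in front of the sequence at every attention layer. The number of these entries, called the prefix length, determines both the number of trained parameters and the extra cost of attention. The method is parameter-efficient only if this number is small. We therefore study a quantitative form of its \textbf{expressiveness}.

\begin{problem}\label{prob}
Fix an autoregressive Transformer. Which collections of input-output pairs can one prefix realize, and how long must the prefix be?
\end{problem}

The universality theorems of \citet{Wang}, \citet{Petrov} and \citet{Hu} use Transformers built for the purpose. The closest work to ours is \citet{LWZ}, which treats a given model. It shows that one input $\tx$ can be steered to an output $\ty$ of length $k$, provided that the relevant queries are distinct in every head. That theorem has three restrictions. (i) \textbf{Length:} the prefix consists of $k$ entries, repeated until they outweigh the real tokens, and the number of repetitions is not bounded. (ii) \textbf{Source input:} some input $\tx'$ must already generate $\ty$. In a model with residual connections and positional encodings, $\tx'$ must also have the same length and last token as $\tx$. (iii) \textbf{One pair:} consistent datasets with several pairs are left open.

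There are reasons to expect growth with $k$ to be unavoidable. \citet{Meyer} prove that soft prompts of bounded norm and fixed precision need length $\Omega(k)$ to produce all outputs of length $k$. They also observe linear growth in the experiment introduced by \citet{Kuratov}. Moreover, an output of length $k$ imposes $k$ constraints on the prefix, which suggests that the number of parameters must grow even when precision is unlimited.

We show that this last expectation is false for generic models. The text generated so far can serve as a pointer into the digits of one real number stored in the prefix, and a short prefix can make the frozen layers follow this pointer. Our contributions are as follows.
\begin{itemize}
\item Under explicit conditions on the model, we remove all three restrictions. A consistent dataset with $N$ pairs and $\sigma$ distinct output tokens is realized by a prefix of length $O(\sigma+N)$, however long its sequences are (Theorem~\ref{main}).
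\item We prove a matching lower bound $\Omega(\sigma+N)$ (Theorem~\ref{lower}).
\item Under the hypotheses of \citet{LWZ} alone, we show that length $k$ suffices and is sometimes necessary (Theorem~\ref{exact}). The construction extends to grouped-query attention and QK-Norm, which their theory does not cover.
\end{itemize}
All results are in exact real arithmetic, as in their theorem. Appendix~\ref{app:related} discusses precision and the origins of the ideas we use.

\section{Background}

\subsection{Transformer Notations}\label{sec:notation}
Let $\mathcal V$ be a finite vocabulary. A \emph{context} is a nonempty token sequence $\tz=(\tz_1,\dots,\tz_t)$. We write $|\tz|=t$ and $\tz_{\le s}=(\tz_1,\dots,\tz_s)$, and $\tw\preceq\tz$ means that $\tw$ is an initial segment of $\tz$. The context window may be finite or infinite, and all sequences are assumed to fit in it.

A \emph{pre-norm Transformer} $\T$ has $L$ layers, width $d$, and $H$ heads of dimension $r$ in each layer. Its normalization is $\Nm(\bh)=\bh/\sqrt{\|\bh\|^2+\epsilon}$ with $\epsilon>0$. Attention is causal, so we write $\bh^l(\tz)\in\R^d$ for the state after layer $l$ at the last position of $\tz$. Initially $\bh^0(\tz)=\mathbf{Emb}(\tz_t,t)$, where the embedding may include a positional encoding.

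Head $i$ of layer $l$, called head $(l,i)$, has matrices $Q^{l,i},K^{l,i},V^{l,i}\in\R^{r\times d}$ and $O^{l,i}\in\R^{d\times r}$, and a query bias $\bb^{l,i}$. Dropping superscripts, its query at $\tz$ and the key and value of the real token at position $s\le t$ are
\[
\bq(\tz)=Q\Nm(\bh^{l-1}(\tz))+\bb,\qquad K\Nm(\bh^{l-1}(\tz_{\le s})),\qquad V\Nm(\bh^{l-1}(\tz_{\le s})).
\]
The \emph{score} of a key $\bk$ is $\bk^\top\bq(\tz)$. The head returns the average $\mathcal A^{l,i}(\tz)$ of the values, weighted by the softmax of the scores. The layer then computes
\[
\tilde\bh^l=\bh^{l-1}+\sum_{i=1}^H O^{l,i}\mathcal A^{l,i}+\mathbf o^l,
\qquad
\bh^l=\tilde\bh^l+F_l(\Nm(\tilde\bh^l)).
\]
Here $\mathbf o^l$ is a bias and the MLP $F_l:\R^d\to\R^d$ is any differentiable map. The logits are $U\Nm(\bh^L(\tz))+\bb_U$. Appendix~\ref{app:bias} explains why this form includes the architecture of GPT-2.

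\subsection{Prefix-Tuning}
A \emph{prefix} gives each head a list of extra entries $(\bk,\bv)$, with $\bk$ in the column space $\col(K)$ and $\bv\in\col(V)$. These entries take part in the softmax at every position and do not shift the positions of real tokens. This is the generalized prefix used in the theorem of \citet{LWZ}. Its \emph{length} is the largest number of entries in a head.

The model \emph{generates} $\ty$ from $\tx$ if, for each $t$, the token $\ty_t$ has the unique largest logit at the context $\tx\ty_{<t}$. A \emph{dataset} is a list of pairs $(\tx^j,\ty^j)$, $1\le j\le N$, of nonempty sequences. A prefix \emph{realizes} it if the prefixed model generates $\ty^j$ from $\tx^j$ for every $j$. We call the contexts $\tz=\tx^j\ty^j_{<t}$ \emph{supervised}. The dataset is \emph{consistent} if $\nxt(\tz)=\ty^j_t$ is well defined, that is, if no context is assigned two different next tokens. Every realizable dataset is consistent.

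\subsection{Main Results}
We need one condition on the output tokens, one on the attention matrices, and one on the embeddings.

\paragraph{Output tokens.} A token $\ta$ is \emph{exposed} if it is the unique maximizer of $U\be_\ta+\bb_U$ for some unit vector $\be_\ta$. When $\bb_U=0$, rescaling shows that every token that can be generated at all is exposed. This condition concerns single tokens and says nothing about which sequences the model generates.

\paragraph{Attention matrices.} Suppose $L\ge8$. Let $\bu$ be the first column of $O^{1,1}$, assumed nonzero and scaled to unit length, and let $\ba_0$ be its second column. Let $\ba_1$ be the first column of $O^{3,1}$, let $\ba_2,\ba_3$ be the first two columns of $O^{4,1}$, let $\ba_4,\ba_5$ be the first two columns of $O^{6,1}$, and let $\ba_6$ be the first column of $O^{7,1}$. Put $M=O^{5,1}V^{5,1}$. We call $\T$ \emph{nondegenerate} if the following hold for all $l\le8$ and $i\le H$.
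\begin{enumerate}
\item[(R1)] The images under $Q^{l,i}$ of the twelve vectors $\bu,\ba_0,\dots,\ba_6,M\bu,M\ba_1,M\ba_2,M\ba_3$ are linearly independent modulo $\R\bb^{l,i}$.
\item[(R2)] The rows of $Q^{2,1},\dots,Q^{2,H}$ together span $\R^d$, and so do the columns of $O^{8,1},\dots,O^{8,H}$.
\item[(R3)] The matrices $K^{l,i}$, $V^{l,i}$ and $Q^{6,1}O^{2,i}$ have rank $r$.
\end{enumerate}

\paragraph{Embeddings.} Let $\bq(\ta,t)$ be the query of head $(1,1)$ for token $\ta$ at position $t$. We call $\T$ \emph{$\rho$-separated} if each token $\ta$ has keys $\bk_{\ta,1},\dots,\bk_{\ta,\rho}\in\R^r$ such that, for all $\ta$ and $t$,
\begin{equation}\label{sep}
\max_j\bk_{\ta,j}^\top\bq(\ta,t)>\max\Big\{0,\ \max_{\tb\ne\ta}\max_j\bk_{\tb,j}^\top\bq(\ta,t)\Big\}.
\end{equation}
In words, the positional encoding does not hide the identity of a token from this head.

\begin{proposition}\label{generic}
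Let $L\ge8$ and $13\le r\le d\le Hr$, and fix the biases and MLPs.
\begin{enumerate}
\item[(a)] $\T$ is nondegenerate for all attention matrices outside a proper algebraic subset.
\item[(b)] A nondegenerate $\T$ without positional encodings is $1$-separated for almost all token embeddings. It remains so after adding any sufficiently small positional encoding.
\item[(c)] Suppose the queries $\bq(\ta,t)$ are nonzero and the angle between $\bq(\ta,s)$ and $\bq(\tb,t)$ is bounded away from zero over all $\ta\ne\tb$ and all $s,t$. Then $\T$ is $\rho$-separated for some finite $\rho$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:bias}. We can now state our answer to Problem~\ref{prob}.

\begin{theorem}\label{main}
Let $\T$ be a nondegenerate, $\rho$-separated pre-norm Transformer. Consider a consistent dataset of $N$ pairs whose outputs use $\sigma$ distinct tokens, all exposed. Then the dataset is realized by a prefix of length at most
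\[
\rho\,(\sigma+2N).
\]
\end{theorem}

For example, when $\rho=1$, a prefix of length four makes the model continue any input with any prescribed string over two exposed tokens, however long. Length $|\mathcal V|+2$ suffices for every string of exposed tokens. When $\bb_U=0$, the two conditions on the dataset are also necessary, so the theorem characterizes the realizable datasets.

Both terms in the bound are needed. For the lower bound we call the MLPs \emph{tame} if they are definable in a common o-minimal expansion of the real exponential field. Networks with GELU, SiLU or SwiGLU activations are tame \citep{Wilkie}.

\begin{theorem}\label{lower}
Fix the layers of a nondegenerate pre-norm Transformer with tame MLPs, and let $\sigma\ge2$ and $N\ge1$. There exist a vocabulary, an embedding and an output layer such that the model is $1$-separated, all tokens are exposed, and some consistent dataset with at most $N$ pairs and at most $\sigma$ distinct output tokens requires prefix length at least
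\[
\frac{\sigma+2N}{16LHr}.
\]
\end{theorem}

Theorem~\ref{main} assumes more about the model than \citet{LWZ} do, and less about the data. Our last result determines the optimal length under their hypotheses. Here a layer may combine causal softmax heads with arbitrary position-wise maps, and normalization is optional. Suppose a source input $\tx'$ generates $\ty$, where $|\ty|=k$. The \emph{generating positions} of a run are the $k$ positions at which the tokens of $\ty$ are predicted. An input $\tx$ is \emph{aligned} with $\tx'$ if the embeddings at the generating positions of $\tx\ty$ and $\tx'\ty$ agree. This holds when $\tx$ and $\tx'$ have the same length and last token.

\begin{theorem}\label{exact}
Suppose $\tx'$ generates $\ty$ and $\tx$ is aligned with $\tx'$. Suppose also that in each head, some key in $\col(K)$ has distinct scores at the $k$ generating positions of the source run. Then a prefix of length $k$ makes the model generate $\ty$ from $\tx$, with exactly the logits of the source run. Without residual connections, alignment can be dropped if the first-layer condition is imposed on the run from $\tx$. For every $k$, there is an instance satisfying these hypotheses in which no shorter prefix generates $\ty$.
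\end{theorem}

\section{Pointer Decoding}\label{sec:pointer}
This section describes the rule that our prefix implements and the way attention heads evaluate it. The proof of Theorem~\ref{main} is completed in Appendix~\ref{app:main}.

\subsection{Decoding Equations}\label{sec:decode}
If two pairs have the same input, consistency makes one output an initial segment of the other, and we keep only the longer one. So assume the inputs are distinct. Let $\Z$ be the set of nonempty initial segments of the sequences $\tx^j\ty^j$. Let $n$ be the largest length in $\Z$, let $n_j=|\tx^j|$, and let $\Sigma$ be the set of output tokens.

Together with the empty sequence, $\Z$ is a rooted tree with at most $N$ leaves, whose edges are labelled by tokens. At most $2(N-1)$ edges leave vertices that have two or more children. Let $A$ consist of the labels of these edges together with $\Sigma$. Then
\[
D:=|A|\le\sigma+2N-2 .
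\]
Assign distinct integers $\phi_\ta\in\{1,\dots,D\}$ to the tokens $\ta\in A$. A \emph{digit map} is a function $\phi:\Z\to[1,D]$ such that $\phi(\tz)=\phi_\ta$ whenever $\tz$ ends in a token $\ta\in A$. Given a digit map, put
\[
B=4nD+1,\qquad \beta(\tz)=\sum_{s=1}^{|\tz|}\phi(\tz_{\le s})B^{-s}.
\]
Let $\tw^j\in\Z$ be obtained from $\tx^j$ by appending the required next token for as long as the current context is supervised. We store one number for each pair, namely $\alpha_j=\beta(\tw^j)$.

\begin{lemma}\label{decode}
Let $\tz$ be a supervised context of length $t$.
\begin{enumerate}
\item[(a)] The numbers $G_j(\tz)=n_j-4nB^{2n_j}\big(\beta(\tz)-\beta(\tx^j)\big)^2$ have a unique maximizing index $j(\tz)$.
\item[(b)] The numbers $J_\ta(\tz)=B\phi_\ta\big(\alpha_{j(\tz)}-\beta(\tz)\big)-\tfrac12\phi_\ta^2B^{-t}$, for $\ta\in\Sigma$, are uniquely maximized at $\ta=\nxt(\tz)$, and the maximum is positive.
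\end{enumerate}
\end{lemma}

\begin{proof}
Since $D/(B-1)=1/(4n)$, any $\tw\preceq\tw'$ in $\Z$ satisfy
\begin{equation}\label{tail}
0\le\beta(\tw')-\beta(\tw)\le B^{-|\tw|}/(4n).
\end{equation}
Hence $n_j-\frac14\le G_j(\tz)\le n_j$ if $\tx^j\preceq\tz$. Suppose instead that $\tx^j\not\preceq\tz$. If $\tz$ is a proper initial segment of $\tx^j$, then $\beta(\tx^j)-\beta(\tz)\ge B^{-n_j}$. Otherwise the two sequences first differ at a position $s\le n_j$. Both tokens at that position belong to $A$, so their digits differ by at least one. By \eqref{tail}, $|\beta(\tx^j)-\beta(\tz)|\ge B^{-s}/2\ge B^{-n_j}/2$. In both cases $G_j(\tz)\le n_j-n\le0$. At least one input is an initial segment of $\tz$, and such inputs have distinct positive lengths. The longest of them is therefore the unique maximizer, which proves (a).

Let $j=j(\tz)$, and suppose $\tz$ is supervised by pair $i$. Then $\tx^i\preceq\tx^j\preceq\tz$, so every context between $\tx^j$ and $\tz$ is supervised by pair $i$. Thus $\tz$ followed by $\nxt(\tz)$ is an initial segment of $\tw^j$. By \eqref{tail}, the number $\eta=B^{t+1}(\alpha_j-\beta(\tz))$ lies in $[\phi_{\nxt(\tz)},\phi_{\nxt(\tz)}+\frac14]$. Part (b) now follows from
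\[
J_\ta(\tz)=\tfrac12B^{-t}\big(\eta^2-(\eta-\phi_\ta)^2\big).\qedhere
\]
\end{proof}

The scores $G_j$ are affine in $(\beta,\beta^2)$, and the scores $J_\ta$ are linear in $(\alpha_{j(\tz)},\beta,B^{-t})$. Once these quantities are present in the state, the two maximizations need only $N$ and $\sigma$ keys.

\subsection{Converting into Attention Layers}\label{sec:registers}
Our prefix depends on two large parameters $c$ and $\tau$. We first fix $c>0$ and let $\tau\to\infty$. The symbols $O(\cdot)$ and $o(\cdot)$ always refer to this limit. They are uniform over the finite set $\Z$, and may depend on $c$, the model and the dataset. By (R3), all vectors of $\R^r$ are available as keys and values in the first eight layers. Since $\|\Nm\|\le1$, all queries, all keys and values of real tokens, and all MLP outputs are bounded independently of the prefix.

In layers $1\le l\le 7$, both $\tilde\bh^l(\tz)$ and $\bh^l(\tz)$ will have the form
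\begin{equation}\label{form}
\tau^2\bu+\tau\sum_{p\in I_l}R_p(\tz)\,\ba_p+O(1),\qquad I_l\subseteq\{1,\dots,6\},
\end{equation}
where each \emph{register} $R_p(\tz)$ has a limit $\bar R_p(\tz)$ as $\tau\to\infty$. A register is written once and then kept. Let $\Pi=I-\bu\bu^\top$. Taylor expansion gives, for $\|\bw\|=O(\tau)$,
\begin{equation}\label{taylor}
\Nm(\tau^2\bu+\bw)=\bu+\tau^{-2}\Pi\bw+O\big(\tau^{-4}(1+\|\bw\|^2)\big).
\end{equation}

Call $f:\Z\to\R$ \emph{readable} in a head if there are keys $\bk(\tau)$ whose scores converge to $f(\tz)$ for every $\tz\in\Z$. Readable functions form a vector space. Consider the space of linear functionals
\[
\Psi^{l,i}=\{\bh\mapsto\bk^\top Q^{l,i}\bh\ :\ \bk^\top\bb^{l,i}=0\}.
\]
By (R1), it contains a functional with any prescribed values on the twelve vectors listed there. In a given head, we write $\psi_\bu$ for a member that equals one on $\bu$ and zero on the other eleven vectors. We define $\psi_p$ in the same way for $\ba_p$.

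\begin{lemma}\label{rw}
Let $2\le l\le8$, suppose $\bh^{l-1}$ has the form \eqref{form}, and fix a head $(l,i)$.
\begin{enumerate}
\item[(a)] If $\psi^{(\tau)}\in\Psi^{l,i}$ and $\psi^{(\tau)}(\bh^{l-1}(\tz))\to f(\tz)$ on $\Z$, then $f$ is readable. In particular, each $\bar R_p$ with $p\in I_{l-1}$ is readable, and the constant $1$ is read by a key $\bk^0$ independent of $\tau$.
\item[(b)] Let $f_1,\dots,f_m$ be readable and let $\bw_1,\dots,\bw_m\in\col(O^{l,i})$ be independent of $\tau$. There are $m$ prefix entries with which the head adds
\[
\tau\sum_{j=1}^m\pi_j(\tz)\bw_j+O(e^{-\tau/2})
\]
to the state, where $\pi_j(\tz)\to e^{f_j(\tz)}/\sum_{j'}e^{f_{j'}(\tz)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\bk$ represents $\psi^{(\tau)}$, then the key $\tau^2\bk$ has score $\tau^2\psi^{(\tau)}(\bh^{l-1})/\sqrt{\|\bh^{l-1}\|^2+\epsilon}$, which tends to $f$. For the special cases, take $\psi_p/\tau$ and $\psi_\bu/\tau^2$.

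(b) Let $\bk_j(\tau)$ read $f_j$. Use the keys $\bk_j(\tau)+\tau\bk^0$, and values with $O^{l,i}\bv_j=\tau\bw_j$. Let $\pi_j$ be their attention weights. The common shift leaves the ratios of these weights unchanged and makes each prefix score $\tau(1+o(1))$. The real tokens have bounded scores and values, so their total weight and contribution are $O(e^{-\tau/2})$.
\end{proof}

Taking $m=1$ and $\bw_1=0$ in (b) \emph{silences} a head.

The main difficulty is to compute $\beta$. This sum over earlier positions must pass through the values of real tokens, which the prefix cannot enlarge. It arrives with size about $1/\tau$, whereas the embedding of the current token has size about one. We therefore cancel the embedding in advance along the functional $\lambda$ that will read the sum. The MLPs add further terms of size $1/\tau$. To first order these are affine in the registers, so they can be subtracted when the sum is read.

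\section{Algorithm}\label{sec:alg}
Given the model and the dataset, the prefix is constructed as follows.
\begin{enumerate}
\item Build the tree $\Z$ and assign the digits $\phi_\ta$.
\item Choose the first-layer keys. They determine the digit map $\phi$, and hence $\alpha_1,\dots,\alpha_N$.
\item Fill the first eight layers as in Table~\ref{tab}, using the formulas of Appendix~\ref{app:main}.
\item Take $c$ sufficiently large, and then $\tau$ sufficiently large.
\end{enumerate}

\begin{table}[h]
\centering
\caption{The role of each layer at a context $\tz$ of length $t$. Register values are limits as $\tau\to\infty$ and then $c\to\infty$.}\label{tab}
\smallskip
\begin{tabular}{clll}
\toprule
Layer & Active heads & Entries per head & Role\\
\midrule
1 & first & $\rho D+2$ & write $\tau^2\bu$ and the digit $\phi(\tz)$\\
2 & all & $2$ & make $\lambda$ nearly constant on the states\\
3 & first & $1$ & write the position in $R_1$\\
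4 & first & $3$ & write $R_2=B^{-t}$ and $R_3=\phi(\tz)B^{-t}$\\
5 & first & $1$ & sum $R_3$ over all positions so far\\
6 & first & $3$ & write $R_4=\beta(\tz)$ and $R_5=\beta(\tz)^2$\\
7 & first & $N$ & write $R_6=\alpha_{j(\tz)}$\\
8 & all & $\sigma$ & emit $\nxt(\tz)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Exact Matching and Extension to Grouped-Query Attention}\label{sec:exact}
We next prove the upper bound in Theorem~\ref{exact}. We use the attention matching method and the Vandermonde keys of \citet{LWZ}; see also \citet{Zweiger}. The change is to work one layer at a time and to keep the real tokens in the equations, which makes repetition unnecessary.

\begin{proof}[Proof of Theorem~\ref{exact}]
Compare the prefixed run on $\tx\ty$ with the source run on $\tx'\ty$. Suppose the prefix has been chosen below layer $l$, and the inputs to layer $l$ agree at the generating positions. For $l=1$ this is alignment. Fix a head of layer $l$. Let $\bq_1,\dots,\bq_k$ be its queries at these positions, and let $\mathbf g_1,\dots,\mathbf g_k$ be its outputs in the source run. In the prefixed run, let $\mathbf n_t$ and $Z_t$ be the contributions of the real tokens to the softmax numerator and denominator. These are already determined.

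Take a key $\bk$ with distinct scores and set $\bk_j=(j-1)\bk$ for $1\le j\le k$. Then $E_{tj}=\exp(\bk_j^\top\bq_t)$ is an invertible Vandermonde matrix. The head returns $\mathbf g_t$ exactly when
\begin{equation}\label{linear}
\sum_{j}E_{tj}\bv_j=\Big(Z_t+\sum_jE_{tj}\Big)\mathbf g_t-\mathbf n_t .
\end{equation}
The right sides lie in $\col(V)$, so the system has a solution with every $\bv_j\in\col(V)$. After doing this in each head, the outputs of layer $l$ agree at the generating positions. By induction, so do the logits.

Without residual connections, the output of the first layer depends only on the outputs of its heads. Solving \eqref{linear} with the queries of the run from $\tx$ then starts the induction without alignment. Example~\ref{ex} in Appendix~\ref{app:lower} proves the lower bound.
\end{proof}

\paragraph{Grouped queries and QK-Norm.} In the aligned case, suppose that $G$ query heads share their keys and values. Stacking their systems \eqref{linear} gives $Gk$ equations. A prefix of length $Gk$ suffices whenever the $Gk$ functions $\bk\mapsto\exp(\bk^\top\bq_t)$ are linearly independent on the set of keys available to each entry. Indeed, each column of $E$ can then be chosen outside the span of the earlier columns.

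If all keys in $\R^r$ are available and the $Gk$ queries are distinct, the Vandermonde argument gives independence. Under QK-Norm with nonzero gains, possibly followed by a rotary encoding, the available keys include the image of the unit sphere under an invertible matrix $\Gamma$. Distinct queries still suffice when $r\ge2$. To see this, choose a plane onto which the vectors $\Gamma^\top\bq_t$ have distinct projections $w_t$, and identify it with $\mathbb C$. On its unit circle, the functions equal $\exp((\bar w_t\zeta+w_t/\zeta)/2)$. A linear relation on the circle extends to $\mathbb C\setminus\{0\}$ by the identity theorem. Along a ray on which the numbers $\operatorname{Re}(\bar w_t\zeta)$ are distinct, the functions have distinct exponential growth rates. Hence the relation is trivial.

\section{Conclusions}
For nondegenerate Transformers that separate their tokens, the prefix length needed to realize a dataset is controlled by the number of pairs and the number of distinct output tokens. It does not grow with the lengths of the sequences. For arbitrary models under the hypotheses of \citet{LWZ}, the worst-case length is exactly the length of the output.

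Theorem~\ref{main} is a statement about expressiveness. Its prefix has very large entries, and we do not propose it as a floating-point method. We have not run experiments or checked its hypotheses on trained checkpoints. We also do not know whether it extends to rotary encodings, to grouped queries, or to prefixes whose keys and values come from one vector shared by all heads.

\appendix

\section{Counterexamples and Lower Bounds}\label{app:lower}

\begin{example}[Length $k$ is necessary in Theorem~\ref{exact}]\label{ex}
Take one layer and one head, with a residual connection and no normalization or MLP. The tokens are $\ta,\tb,\mathtt c_1,\dots,\mathtt c_k$. At position $t$, their embeddings are
\[
\ta\mapsto(t,0,0,0),\qquad \tb\mapsto(t,-1,0,0),\qquad \mathtt c_j\mapsto(t,j,\gamma_j,0).
\]
The query, key and value are the first three coordinates, and the head writes its output $o$ in the fourth. The logits are $(o,-o,0,\dots,0)$. Choose the $\gamma_j$ by solving the Vandermonde system
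\[
\sum_{j=1}^k\gamma_je^{jt}=(-1)^{t-k-1},\qquad t=k+1,\dots,2k.
\]
Then $\tx'=(\mathtt c_1,\dots,\mathtt c_k,\ta)$ generates the alternating sequence $\ty=(\ta,\tb,\ta,\dots)$ of length $k$. The queries are distinct, and the input $\tx$ consisting of $k+1$ copies of $\ta$ is aligned with $\tx'$.

On $\tx\ty$, all real tokens have value zero. With prefix entries $(\kappa_j,v_j)$, $j\le m$, the sign of $o$ at position $t$ is the sign of $\sum_jv_je^{\kappa_jt}$. To generate $\ty$, this function of $t$ must be nonzero and have at least $k-1$ real zeros. By induction and Rolle's theorem, a nonzero sum of $m$ real exponentials has at most $m-1$ real zeros. Thus $m\ge k$.
\end{example}

For Theorem~\ref{lower} we use two standard facts. Let $X\subseteq\R^P\times\R^q$ be definable in an o-minimal expansion of the real field, with fibers $X_\theta\subseteq\R^q$.
\begin{enumerate}
\item[(F1)] There is a constant $C$ such that, for every nonempty finite $Y\subseteq\R^q$, the number of distinct sets $X_\theta\cap Y$ is at most $C|Y|^P$ \citep[Theorem~1.1]{ADHMS}.
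\item[(F2)] The number of connected components of $X_\theta$ is bounded uniformly in $\theta$ \citep[Chapter~3]{vdD}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{lower}]
We use no positional encoding, and take token embeddings at distinct points of the line $\mathbf p(s)=\bu+s\ba_0$. By (R1), the queries of any two tokens in head $(1,1)$ are linearly independent. Their normalizations then serve as keys in \eqref{sep}, so the model is $1$-separated. We take $\bb_U=0$ and distinct unit vectors as the rows of $U$, so all tokens are exposed.

Fix $m\ge0$ and put $P=2LHrm$. A prefix of length at most $m$ has one of finitely many shapes, and each shape has a vector $\theta$ of at most $P$ real parameters. For a context of fixed length, the final state is a definable function of $\theta$ and the embeddings. We apply (F1) and (F2) to each shape and absorb the number of shapes into the constants.

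\emph{Distinct tokens.} Suppose $2P<\sigma$. Take the vocabulary $\{1,\dots,W\}$, with $W$ large, and embed token $j$ as $\mathbf p(j)$. Consider the pair $\tx=(1)$, $\ty=(1,\dots,\sigma)$. Its final normalized states $\mathbf g_1(\theta),\dots,\mathbf g_\sigma(\theta)$ at the supervised contexts depend on neither $W$ nor $U$. Choose distinct unit vectors $\bw_1,\dots,\bw_W$. Call a tuple $(i_1,\dots,i_\sigma)$ \emph{attainable} if, for some $\theta$, each $i_t$ is the unique maximizer of $i\mapsto\bw_i^\top\mathbf g_t(\theta)$.

Apply (F1) to the family $X_\theta=\{(t,\bw):\bw^\top\mathbf g_t(\theta)>0\}$ and the at most $\sigma W^2$ points $(t,\bw_i-\bw_j)$. There are at most $C(\sigma W^2)^P$ attainable tuples, with $C$ independent of $W$. There are at least $(W-\sigma)^\sigma$ tuples with distinct entries, so one of them is unattainable when $W$ is large. Give token $t\le\sigma$ the row $\bw_{i_t}$ from this tuple, and give the other tokens the remaining rows. No prefix of length at most $m$ realizes the pair. Taking the largest $m$ with $2P<\sigma$ yields the lower bound $\sigma/(4LHr)$.

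\emph{Pairs.} Let $\nu=\lfloor N/2\rfloor\ge1$ and suppose $P<\nu$. Take $2\nu$ tokens with distinct unit rows $\bw_1,\dots,\bw_{2\nu}$. Let $X_\theta$ be the set of $s\in\R$ for which a one-token input with embedding $\mathbf p(s)$ gives token $1$ a larger logit than token $2$. Say that $\theta$ \emph{splits} $j\in\{1,\dots,W\}$ if $2j-1\in X_\theta$ and $2j\notin X_\theta$. By (F2), each $\theta$ splits at most $C'$ indices, with $C'$ independent of $W$. By (F1), at most $2^{C'}C(2W)^P$ sets of indices are split simultaneously by some $\theta$. For large $W$ this is less than $\binom W\nu$, so some set $J$ of $\nu$ indices is never split simultaneously.

Embed the tokens as $\mathbf p(2j-1)$ and $\mathbf p(2j)$ for $j\in J$. Use each token as an input, with required output $1$ in the first case and $2$ in the second. This consistent dataset is not realized by any prefix of length at most $m$. Taking the largest $m$ with $P<\nu$ yields the lower bound $\nu/(2LHr)\ge(N-1)/(4LHr)$.

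Finally, $\max\{\sigma,N-1\}\ge(\sigma+2N)/4$ because $\sigma\ge2$. One of the two constructions therefore proves the theorem.
\end{proof}

\section{Proof of the Main Theorem}\label{app:main}
We use the notation and conventions of Section~\ref{sec:pointer}. First we choose a functional $\mu$ that will read the digit and a functional $\lambda$ that will read the sum.

\begin{proposition}\label{functionals}
There exist $\mu\in\Psi^{4,1}$, $\lambda\in\Psi^{6,1}$ and $\bw_i\in\col(O^{2,i})$, $1\le i\le H$, such that
\begin{gather*}
\mu(\ba_0)=1,\qquad \mu(\bu)=\mu(\ba_1)=\mu(\bw_i)=0,\qquad \lambda(M\ba_3)=\lambda(\bw_i)=1,\\
\lambda\text{ vanishes on }\bu,\ \ba_1,\ \ba_2,\ \ba_3,\ M\bu,\ M\ba_1,\ M\ba_2 .
\end{gather*}
\end{proposition}

\begin{proof}
By (R1), choose $\mu$ with the required values on $\ba_0,\bu,\ba_1$. Write $\lambda=\bk^\top Q^{6,1}$. The condition $\bk^\top\bb^{6,1}=0$ and the eight conditions on $\lambda$ that do not involve the $\bw_i$ define an affine space of keys. By (R1), this space is nonempty and has dimension at least $r-9\ge3$. By (R3), the keys for which $\lambda O^{2,i}$ is a scalar multiple of $\mu O^{2,i}$ form a subspace of dimension at most one. Choose $\bk$ in the affine space and outside these $H$ subspaces. Then $\lambda O^{2,i}$ does not vanish on the kernel of $\mu O^{2,i}$, which gives $\bw_i$.
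\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Throughout, $\tz\in\Z$ and $t=|\tz|$. In layers $3$ to $7$, we silence every head except the first. Biases and MLP outputs are bounded, so they preserve the form \eqref{form}.

\paragraph{Layer 1: the digit.}
By \eqref{sep}, the queries of head $(1,1)$ are nonzero. Choose $\bk_*$ orthogonal to none of the queries that occur on $\Z$. Scale it so that, at each such query, $|\bk_*^\top\bq|$ is smaller than the left side of \eqref{sep}. Use the keys $\tau\bk_{\ta,j}$ for $\ta\in A$ and $j\le\rho$, labelled by the digit $\phi_\ta$, and the two keys $\pm\tau\bk_*$, labelled by the digit $1$. An entry with digit $\delta$ receives a value $\bv$ with
\[
O^{1,1}\bv=\tau^2\bu+c(\log\delta)\,\ba_0 .
\]
The other heads of layer $1$ receive the entry $(0,0)$.

At each $\tz$, the largest prefix score in head $(1,1)$ is a positive multiple of $\tau$. So the real tokens have exponentially small weight, and the weights converge to the uniform distribution on the maximizing entries. Define $\log\phi(\tz)$ as the average of $\log\delta$ over those entries. By \eqref{sep}, $\phi$ is a digit map, and it is independent of $c$ and $\tau$. We use it in Section~\ref{sec:decode}. Since $\Nm(\tilde\bh^1)\to\bu$,
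\begin{equation}\label{h1}
\bh^1(\tz)=\tau^2\bu+c\log\phi(\tz)\,\ba_0+\boldsymbol\xi(\tz)+o(1).
\end{equation}
Here $\boldsymbol\xi(\tz)$ is the sum of the embedding, the contributions of the other heads, $\mathbf o^1$ and $F_1(\bu)$. It is independent of $c$ and $\tau$.

\paragraph{Layer 2: cancellation along $\lambda$.}
Write $\bh^1=\tau^2\bu+\mathbf d$, where $\mathbf d=O(1)$. By (R2), there are keys $\bk_i$ with $\sum_i\bk_i^\top Q^{2,i}=\lambda$. Give head $(2,i)$ the two keys $\tau\bk^0$ and $\tau\bk^0+\bk_i$, where $\bk^0$ reads the constant $1$ in that head. The real tokens have total weight $O(e^{-\tau/2})$. Let $S(x)=1/(1+e^{-x})$. The share of the second entry in the total prefix weight is $\pi_i=S(\bk_i^\top\bq(\tz))$. By \eqref{taylor},
\[
\pi_i=s_i+\tau^{-2}s_i(1-s_i)\,\bk_i^\top Q^{2,i}\Pi\mathbf d+O(\tau^{-4}),
\qquad s_i=S\big(\bk_i^\top(Q^{2,i}\bu+\bb^{2,i})\big).
\]
Choose values whose images under $O^{2,i}$ are $\tau^2\bw_i/(1-s_i)$ and $-\tau^2\bw_i/s_i$, respectively. Their average with weights $1-\pi_i$ and $\pi_i$ is $\tau^2(s_i-\pi_i)\bw_i/(s_i(1-s_i))$. The head therefore adds
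\[
\big(-\bk_i^\top Q^{2,i}\Pi\mathbf d+O(\tau^{-2})\big)\bw_i+O(e^{-\tau/2}).
\]
This is bounded, so \eqref{form} holds with $I_2=\emptyset$. Since $\lambda(\bw_i)=1$ and $\lambda(\Pi\mathbf d)=\lambda(\mathbf d)=\lambda(\bh^1)$, summing over the heads gives
\begin{equation}\label{erased}
\lambda(\tilde\bh^2(\tz))=\lambda(\mathbf o^2)+O(\tau^{-2}).
\end{equation}

\paragraph{Layer 3: the position.}
By \eqref{taylor}, $\Nm(\bh^2)=\bu+O(\tau^{-2})$ at every position. Thus all real scores in head $(3,1)$ tend to one constant $\gamma$. Use one entry, with key $(\gamma+\log c)\bk^0$ and a value whose image under $O^{3,1}$ is $O^{3,1}V^{3,1}\bu+\tau c^2\ba_1$. Its weight $\pi(\tz)$ tends to $c/(c+t)$. The head adds
\begin{equation}\label{position}
O^{3,1}V^{3,1}\bu+\tau R_1(\tz)\ba_1+O(\tau^{-2}),\qquad R_1=c^2\pi .
\end{equation}
Hence $I_3=\{1\}$ and $\bar R_1=c^2/(c+t)$.

\paragraph{Layer 4: the place value.}
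In head $(4,1)$, the function $t_c=c-\bar R_1=ct/(c+t)$ is readable. Recall that $\mu$ vanishes on $\bu$, $\ba_1$ and every $\bw_i$. The MLP outputs of layers $2$ and $3$ tend to $F_2(\bu)$ and $F_3(\bu)$. So \eqref{h1} gives
\[
\mu(\bh^3(\tz))\longrightarrow c\log\phi(\tz)+\chi(\tz),
\]
where $\chi$ does not depend on $c$. By Lemma~\ref{rw}(a), $\ell_c=\log\phi+\chi/c$ is readable. Apply Lemma~\ref{rw}(b) to the functions $\log c$, $-t_c\log B$ and $\ell_c-t_c\log B$, with vectors $0$, $c\ba_2$ and $c\ba_3$. This gives $I_4=\{1,2,3\}$ and
\[
\bar R_2=\frac{cB^{-t_c}}{c+B^{-t_c}(1+e^{\ell_c})},\qquad \bar R_3=e^{\ell_c}\bar R_2 .
\]
Consequently,
\begin{equation}\label{R23}
\lim_{c\to\infty}\bar R_2(\tz)=B^{-t},\qquad \lim_{c\to\infty}\bar R_3(\tz)=\phi(\tz)B^{-t}.
\end{equation}

\paragraph{Layer 5: the sum.}
All real scores in head $(5,1)$ tend to one constant $\gamma'$. Use one entry, with key $(\gamma'+\log c)\bk^0$ and value zero. The weight of each real token then tends to $1/(c+t)$. The head adds a bounded vector, so $I_5=I_4$. By Proposition~\ref{functionals}, $\lambda(M\bh^4)=\tau R_3+O(1)$, and therefore $\lambda(M\Nm(\bh^4))=\tau^{-1}\bar R_3+o(\tau^{-1})$. Thus the head changes the value of $\lambda$ by
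\begin{equation}\label{sum}
\frac{\beta_c(\tz)}{c\tau}+o(\tau^{-1}),
\qquad\text{where}\quad
\beta_c(\tz)=\frac c{c+t}\sum_{s=1}^t\bar R_3(\tz_{\le s}).
\end{equation}
By \eqref{R23}, $\beta_c\to\beta$ as $c\to\infty$.

We now account for every other change in $\lambda$ between $\tilde\bh^2$ and $\bh^5$. The biases contribute constants. The silenced heads contribute $O(e^{-\tau/2})$. Since $\lambda$ vanishes on $\ba_1,\ba_2,\ba_3$, head $(4,1)$ also contributes $O(e^{-\tau/2})$, and by \eqref{position} head $(3,1)$ contributes a constant plus $O(\tau^{-2})$. Finally, for $2\le l\le5$, differentiability of $F_l$ at $\bu$ and \eqref{taylor} give
\[
F_l(\Nm(\tilde\bh^l))=F_l(\bu)+\tau^{-1}\sum_{p\in I_l}\bar R_p\,F_l'(\bu)\Pi\ba_p+o(\tau^{-1}).
\]
Combining these terms with \eqref{erased} and \eqref{sum}, we find constants $C_0,\dots,C_3$, independent of $\tz$ and $\tau$, such that
\begin{equation}\label{total}
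\lambda(\bh^5(\tz))=C_0+\frac1\tau\Big(\frac{\beta_c(\tz)}c+\sum_{p=1}^3C_p\bar R_p(\tz)\Big)+o(\tau^{-1}).
\end{equation}

\paragraph{Layer 6: reading the sum.}
In head $(6,1)$ we have $\psi_\bu(\bh^5)=\tau^2+O(1)$ and $\psi_p(\bh^5)=\tau R_p+O(1)$ for $p=1,2,3$. By \eqref{total}, the functionals
\[
\psi^{(\tau)}=c\tau\Big(\lambda-\tau^{-2}C_0\psi_\bu-\tau^{-2}\sum_{p=1}^3C_p\psi_p\Big)\in\Psi^{6,1}
\]
satisfy $\psi^{(\tau)}(\bh^5)\to\beta_c$. So $\beta_c$ is readable. Apply Lemma~\ref{rw}(b) to the functions $0$, $\beta_c/c$ and $-\beta_c/c$, with vectors
\[
-6c^2\ba_5,\qquad \tfrac32c\,\ba_4+3c^2\ba_5,\qquad -\tfrac32c\,\ba_4+3c^2\ba_5 .
\]
This gives $I_6=\{1,\dots,5\}$ and
\[
\bar R_4=\frac{3c\sinh(\beta_c/c)}{1+2\cosh(\beta_c/c)},\qquad
\bar R_5=\frac{6c^2(\cosh(\beta_c/c)-1)}{1+2\cosh(\beta_c/c)}.
\]
As $c\to\infty$, these tend to $\beta$ and $\beta^2$, respectively.

\paragraph{Layer 7: selecting the pair.}
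In head $(7,1)$, the functions
\[
G^c_j=n_j-4nB^{2n_j}\big(\bar R_5-2\beta(\tx^j)\bar R_4+\beta(\tx^j)^2\big)
\]
are readable, and they tend to $G_j$ as $c\to\infty$. Apply Lemma~\ref{rw}(b) to the functions $cG_j^c$, with vectors $\alpha_j\ba_6$. This gives $I_7=\{1,\dots,6\}$ and
\[
\bar R_6=\frac{\sum_j\alpha_j\exp(cG_j^c)}{\sum_j\exp(cG_j^c)}.
\]
By Lemma~\ref{decode}(a), $\bar R_6(\tz)\to\alpha_{j(\tz)}$ as $c\to\infty$ at every supervised context.

\paragraph{Layer 8: emitting the token.}
For $\ta\in\Sigma$, the function
\[
J^c_\ta=B\phi_\ta(\bar R_6-\bar R_4)-\tfrac12\phi_\ta^2\bar R_2
\]
is readable in every head of layer $8$. At supervised contexts it tends to $J_\ta$ as $c\to\infty$. There are finitely many such contexts. By Lemma~\ref{decode}(b), we can therefore fix $c$ so large that, at each of them, $J^c_\ta(\tz)$ has a positive maximum attained only at $\ta=\nxt(\tz)$.

Let $\be_\ta$ be a unit vector that exposes $\ta$. By (R2), write $\be_\ta=\sum_iO^{8,i}\bv_\ta^i$. Let $\bk_\ta^i(\tau)$ read $J_\ta^c$ in head $(8,i)$, and give that head the entries $(\tau\bk_\ta^i(\tau),\tau^3\bv_\ta^i)$ for $\ta\in\Sigma$. At a supervised context, the weight of the entry for $\nxt(\tz)$ tends to one in every head. Since $\bh^7=O(\tau^2)$,
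\[
\bh^8(\tz)=\tau^3\big(\be_{\nxt(\tz)}+o(1)\big).
\]
Give all later heads the entry $(0,0)$. The later layers then add only bounded vectors, so $\Nm(\bh^L(\tz))\to\be_{\nxt(\tz)}$. For large $\tau$, the token $\nxt(\tz)$ has the unique largest logit at every supervised context. The prefix thus realizes the dataset, and its length is
\[
\max\{\rho D+2,\,3,\,N,\,\sigma\}\le\rho(\sigma+2N).\qedhere
\]
\end{proof}

If all heads must have the same number of entries, the lists can be padded without changing the proof. In head $(1,1)$, repeat entries before defining $\phi$. In layers $2$ to $8$, add copies of $(-\tau\bk^0,0)$, whose weights are exponentially small. Elsewhere, add copies of $(0,0)$.

\section{Considering Biases, Normalization and Generic Weights}\label{app:bias}
LayerNorm first projects a state onto the subspace of vectors with mean zero. A pre-norm model reads its state only through this projection. We may therefore project the embeddings and all sublayer outputs, and work in that subspace, whose dimension is smaller by one. The gains, shifts and scale factors of LayerNorm or RMSNorm, and the attention temperature, can be absorbed into the maps that follow them. A key bias common to all entries cancels in the softmax, and a common value bias can be moved into $\mathbf o^l$. This yields the form in Section~\ref{sec:notation}. For instance, the smallest GPT-2 has $L=H=12$, $r=64$ and $d=767$, which meets the size requirements of Proposition~\ref{generic}.

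\begin{proof}[Proof of Proposition~\ref{generic}]
(a) The scaling of $\bu$ does not affect linear independence. So each of the finitely many conditions says that a matrix, whose entries are polynomials in the attention matrices, has full rank. It suffices to satisfy each condition at one point. For (R2) and (R3), this is possible because $r\le d\le Hr$. For (R1), choose the output matrices so that $\bu,\ba_0,\dots,\ba_6$ are the first eight standard basis vectors. Choose $O^{5,1}$ and $V^{5,1}$ so that $M$ has rank four and sends $\bu,\ba_1,\ba_2,\ba_3$ to the next four basis vectors. Since $r\ge13$, some $Q^{l,i}$ sends these twelve vectors to vectors that are independent modulo $\R\bb^{l,i}$.

(b) Modulo $\R\bb^{1,1}$, the map $Q^{1,1}$ has rank at least two, and the query of a token is a positive multiple of the image of its embedding. For almost all embeddings, the queries are therefore nonzero and pairwise nonparallel. Their normalizations serve as keys in \eqref{sep}. These finitely many strict inequalities persist under uniformly small perturbations of the embeddings.

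(c) Choose $0<\delta\le1$ such that normalized queries of different tokens are always at distance at least $\delta$. As keys for $\ta$, take a maximal subset of its normalized queries with pairwise distances at least $\delta/2$. This set is finite because the sphere is compact. Each normalized query of $\ta$ is within $\delta/2$ of one of these keys, and at distance at least $\delta$ from all keys of other tokens. This gives \eqref{sep}, after repeating keys so that all tokens have equally many.
\end{proof}

\section{Relationship to Earlier Work}\label{app:related}
\paragraph{Length and precision.} There is no conflict between Theorem~\ref{main} and the bounds of \citet{Meyer}, which assume bounded vectors and fixed precision. A prefix with $P$ coordinates of $b$ bits each can produce at most $2^{bP}$ outputs of a given length from one input. Covering all $\sigma^k$ outputs therefore requires $bP\ge k\log_2\sigma$. Theorem~\ref{main} shows that for the models it covers, all of the growth in $k$ can be placed in $b$. By contrast, no amount of precision removes the dependence on $\sigma$ and $N$ in Theorem~\ref{lower}, or on $k$ in Example~\ref{ex}. \citet{Yu} also obtain memorization bounds independent of sentence length at unlimited precision, but they choose all the weights of the Transformer.

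\paragraph{Ideas from other work.} Storing a string in a real number, with gaps that make the digits easy to read, goes back in neural computation to \citet{SS}. Comparing that number with the code of the text decoded so far is the principle of arithmetic decoding \citep{WNC}. Recovering the position from the causal softmax denominator appears in \citet{Kaz}. Prefix entries serve as a lookup table in \citet{Petrov}, and \citet{LWZ} use large scores to override the real tokens. The second half of the proof of Theorem~\ref{lower} adapts the idea of \citet{Sontag} of giving opposite labels to neighboring points. The new step in Theorem~\ref{main} is to run the decoder inside a given network, through its own normalizations and MLPs, with a number of entries that does not depend on the sequence lengths.

\end{document}
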